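# Efficient Estimator for Fully Shuffled Linear Regression with Power-Law Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic case of unlabeled linear regression has one noisy response, many covariates, and no row left in place. For Gaussian designs this case is believed to be computationally hard, and at constant *signal-to-noise ratio* (SNR) the coefficients cannot be estimated at all. We prove that both obstacles disappear when the i.i.d. entries of the design have a power-law tail of any index $\alpha>2$. With $p$ covariates and $n\ge p^{3\alpha/2}\,\mathrm{polylog}\,n$ samples, our estimator is consistent for every coefficient vector, every permutation, and every fixed noise level. Up to logarithms, it costs as much as least squares. With polynomially many samples it also recovers the permutation at the information-theoretic threshold $\mathsf{SNR}\gg n^4$. For a fixed number $m$ of responses with Gaussian coefficients and constant SNR, we show that the sample complexity is $p^{\alpha(1/2+1/m)}$ up to logarithms. Above this size our estimator is consistent, and below it no estimator improves asymptotically on the zero matrix.

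## 1. Introduction

We consider the sensing relation

$$\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W. \tag{1}$$

The design $\mathbf X\in\mathbb R^{n\times p}$ and the responses $\mathbf Y\in\mathbb R^{n\times m}$ are observed. The permutation matrix $\mathbf\Pi^\natural$, the coefficients $\mathbf B^\natural\in\mathbb R^{p\times m}$, and the noise $\mathbf W$ are unknown.

The model descends from the broken sample problem (DeGroot et al., 1971). Unnikrishnan et al. (2018) settled its noiseless identifiability. For $m=1$, Pananjady et al. (2018) showed that *maximum likelihood* (ML) succeeds at polynomial SNR but is NP-hard in the worst case. A central goal since then has been an estimator that is both efficient and statistically optimal.

Zhang and Li (2020, 2023a) come close by using $\mathbf X^\top\mathbf Y$ as a proxy for $\mathbf B^\natural$. Their guarantee has two restrictions. A constant fraction of the rows must stay in place, because these rows supply the mean of $\mathbf X^\top\mathbf Y$. Also, unless $p=1$, the stable rank of $\mathbf B^\natural$ must be large enough. They leave the case $m=1$, $p>1$ as future work.

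Later results suggest that the two restrictions cannot be lifted together. For $m=1$, Lufkin et al. (2024) locate the exact recovery threshold at $\mathsf{SNR}=n^{4+o(1)}$, and note that no polynomial-time algorithm is known for the noisy problem as $p$ grows. Li (2025) gives low-degree evidence of hardness for $m\ll p$. Gong et al. (2026) prove that non-trivial estimation of the coefficients needs $\mathsf{SNR}\gtrsim p\log p$.

These three results assume a Gaussian design. We show that both restrictions can be lifted for designs with a power-law tail, however large its index.

### 1.1. Practical applications

In record linkage, covariates such as income, firm size, and claim amounts are commonly modeled with power laws. Under the model below, a regression across two files can be fitted without any shared identifier. In de-anonymization the same statement is a warning: a full shuffle that appears safe under a Gaussian model can be undone efficiently under a Student-$t$ model.

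### 1.2. Summary of contributions

Let $\sigma^2$ be the noise variance and $\mathsf{SNR}=\|\mathbf B^\natural\|_{\mathrm F}^2/(m\sigma^2)$.

First, we give a polynomial-time estimator that works for every $\mathbf B^\natural$ and every $\mathbf\Pi^\natural$. It estimates $\mathbf B^\natural$ with no condition on the SNR. It recovers $\mathbf\Pi^\natural$ whenever an oracle that knows $\mathbf B^\natural$ can do so at noise level $(1+\varepsilon)\sigma$ (Theorems 1 and 2). For $m=1$ and $n$ polynomial in $p$, we know of no earlier guarantee of this kind for any design with i.i.d. entries.

Second, we determine the sample complexity at constant SNR up to logarithms, and show that it is attained efficiently (Theorems 3 and 4). The lower bound also shows that a heavy tail is necessary: if the entries have all moments, no polynomial sample size suffices.

### 1.3. Notations

The rows of $\mathbf X,\mathbf Y,\mathbf W,\mathbf B^\natural$ are $x_i,y_i,w_i,b_j$, and $|\cdot|$ is the Euclidean norm. We call the $y_i$ responses. We put $\ell=\log n$ and let $h$ be the number of permuted rows. Positive constants $c,C$ may change between lines, and depend only on parameters declared fixed. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. All upper bounds assume that $n$ is sufficiently large.

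### 1.4. Outline

Section 2 describes the estimator. Sections 3 and 4 treat single and multiple observations, and Section 5 concludes. Complete proofs are in the appendices.

## 2. Estimator Description

The entries of $\mathbf W$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\mathbf X$. Except in Theorem 4, the design satisfies the following.

**Assumption 1.** *The entries $X_{ij}$ are i.i.d. with mean $0$, variance $1$, and a density $f$. For fixed $\alpha>2$ and $A\ge1$,*

$$f(x)\le A(1+|x|)^{-\alpha-1}\ \text{ for all }x,\qquad f(x)\ge A^{-1}x^{-\alpha-1}\ \text{ for }x\ge A .$$

Standardized Student-$t$ and Pareto laws qualify. So does a Gaussian law mixed with either one in an arbitrarily small fixed proportion. Put

$$\tau=(n/\ell^2)^{1/\alpha},\qquad N_*=n^{2/(3\alpha)}/\ell^3 .$$

**Algorithm 1** (coefficients). **Input:** $\mathbf X,\mathbf Y,\alpha$. **Output:** $\widehat{\mathbf B}$, which is $\mathbf 0$ if $\mathbf Y=\mathbf 0$.

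- **Step 0 (scales).** Let $r$ be the smallest integer power of $2$ with $r\ge20\|\mathbf Y\|_{\mathrm F}/\sqrt n$, and let $R=\ell^2r$. Define
$$\Lambda(s)=\max_k\ \#\{l:\ |y_l|\ge s,\ \mathrm{dist}(y_l,\mathrm{span}(y_k))\le6R\}.$$
Let $s$ be the first of $\ell R,2\ell R,4\ell R,\dots$ with $\Lambda(s)\le s/(\ell R)$.

- **Step 1 (scan).** The *anchors* of column $j$ are $\mathcal A_j=\{i:\tau\le X_{ij}\le2\tau\}$. Its *candidates* are the vectors $\zeta=y_k/X_{i_0j}$ with $i_0\in\mathcal A_j$ and $|y_k|\ge16s$. Accept $\zeta$ if, for at least $3/4$ of the $i\in\mathcal A_j$, some response is within $3r$ of $X_{ij}\zeta$. Let $\tilde b_j$ be the lexicographically first accepted candidate, or $0$ if there is none. These rows form $\widetilde{\mathbf B}$.

- **Step 2 (link).** Row $i$ of $\mathbf X$ is *eligible* if, for some (necessarily unique) $j$,
$$2s\le X_{ij}|\tilde b_j|\le4s,\qquad |X_{ij'}|\,(|\tilde b_{j'}|+s/\tau)\le r\ \text{ for all }j'\ne j.$$
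Its *prediction* is $z_i=X_{ij}\tilde b_j$. If no other prediction is within $2R$ of $z_i$, and exactly one response is within $R$ of $z_i$, link row $i$ to that response. Let $I$ be the set of linked rows.

- **Step 3 (regress).** If $\lambda_{\min}(\mathbf X_I^\top\mathbf X_I)\ge N_*$, return the least squares fit to the linked pairs. Otherwise return $\widetilde{\mathbf B}$.

**Algorithm 2** (permutation). Let $\mathbf X^\dagger$ be the pseudo-inverse of $\mathbf X$, and set $\mathbf B^{(0)}=\widehat{\mathbf B}$. For $t=0,\dots,\lceil\ell\rceil$, compute

$$\mathbf\Pi^{(t+1)}\in\operatorname{argmax}_{\mathbf\Pi}\langle\mathbf\Pi,\mathbf Y\mathbf B^{(t)\top}\mathbf X^\top\rangle,\qquad \mathbf B^{(t+1)}=\mathbf X^\dagger\mathbf\Pi^{(t+1)\top}\mathbf Y .$$

Return the last permutation as $\widehat{\mathbf\Pi}$.

Neither algorithm needs $\sigma$ or $h$. Algorithm 2 is the standard alternating minimization, also tried in Section 3.2 of Zhang and Li (2020). The new part is Algorithm 1.

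### 2.1. Computational aspects

With high probability each column has $O(\ell^2)$ anchors. For $m=1$, finding the nearest response is a binary search and linear assignment is sorting. The two algorithms then use $O(np^2+np\,\ell^5)$ arithmetic operations, where $np^2$ is the cost of least squares. For general $m$, a direct implementation uses $O(n^3\ell+n^2pm\,\ell^4)$.

### 2.2. Statistical limits

The oracle that knows $\mathbf B^\natural$ maximizes $\langle\mathbf\Pi,\mathbf Y\mathbf B^{\natural\top}\mathbf X^\top\rangle$. Let $\mathrm{err}(\sigma)$ be the probability that $\mathbf\Pi^\natural$ is not the unique maximizer at noise level $\sigma$. For $\mathbf B^\natural\ne\mathbf 0$ and a uniformly random $\mathbf\Pi^\natural$, the oracle is the Bayes rule. Hence no estimator has error probability below $\mathrm{err}(\sigma)$.

*Table 1. Estimators for $m=1$.*

| Estimator | Design | Permuted rows | Growing $p$ | Noise | Cost |
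|---|---|---|---|---|---|
| ML (Lufkin et al., 2024) | Gaussian | all | yes | yes | $n^{O(p)}$ |
| Lattice (Hsu et al., 2017) | Gaussian | all | yes | no | polynomial |
| Moments (Gong et al., 2026) | Gaussian | all | $p\ll\ell/\log\ell$ | yes | $n^{1+o(1)}$ |
| Robust (Slawski and Ben-David, 2019) | Gaussian | small fraction | yes | yes | polynomial |
| One-step (Zhang and Li, 2020) | Gaussian | $h\le n/4$ | no | yes | polynomial |
| **This paper** | power law | **all** | **yes** | **yes** | $\widetilde O(np^2)$ |

### 2.3. Insights in designing the estimator

Take $m=1$, $\sigma\asymp1$, and $|b_j|\asymp p^{-1/2}$. An anchor of column $j$ has response $X_{ij}b_j+O(1)$. The anchors therefore form a regression with one covariate, which is the easy case $p=1$, mixed with unrelated responses.

The anchor responses spread over an interval of length about $n^{1/\alpha}/\sqrt p$. All columns together put about $p$ responses there. When the length exceeds $p$, that is, when $n\gg p^{3\alpha/2}$, the interval is mostly empty. A wrong slope then sends most anchors to places with no response.

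The scan can miss small coefficients. It does, however, give an upper bound on every $|b_j|$. This lets Step 2 certify rows in which one term dominates. These rows are linked without error, and their remaining entries reveal the missed coefficients.

Several ideas here have precedents. Unusual records seed a matching in Babai et al. (1980) and Narayanan and Shmatikov (2008). Step 1 is a consensus search in the sense of Fischler and Bolles (1981). Other borrowed devices are credited in the proofs.

## 3. Single Observation Model ($m=1$)

### 3.1. Main result

Write $\boldsymbol\beta^\natural$ for the coefficient vector. The results on permutations use the side condition

$$p\le n^\gamma\quad\text{for a fixed }\gamma<1-2/\alpha, \tag{2}$$

which keeps every leverage score small. In Theorems 1 and 2 it follows from the sample size condition when $\alpha>8/3$.

**Theorem 1.** *Let $\boldsymbol\beta^\natural$ and $\mathbf\Pi^\natural$ be arbitrary.*

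*(a) If $n\ge(p\,\ell^6)^{3\alpha/2}$, then for every $\sigma\ge0$, with probability at least $1-Cn^{-c}$,*
$$|\widehat{\boldsymbol\beta}-\boldsymbol\beta^\natural|^2\lesssim\sigma^2\,\frac{(p+\ell)\,\ell^3}{n^{2/(3\alpha)}} .$$

*(b) There is a constant $K$ with the following property. If $n\ge p^{3\alpha/2}\ell^K$, Eq. (2) holds, and $\mathsf{SNR}/n^4\to\infty$, then $\mathbb P(\widehat{\mathbf\Pi}=\mathbf\Pi^\natural)\to1$.*

*(c) If $\mathsf{SNR}=O(n^4)$ and $\mathbf\Pi^\natural$ is uniform, every estimator of $\mathbf\Pi^\natural$ fails with probability bounded away from zero.*

Theorem 4 shows that the exponent $3\alpha/2$ cannot be lowered for consistent estimation.

### 3.2. Sparse coefficients

Zhang and Li (2020) also point to sparse models as a challenge. The practical estimator of Zhang and Li (2023b) restricts $h$. The scan treats one column at a time, so it can select variables under a full shuffle, even for $p\gg n$.

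**Corollary 1.** *Suppose $\boldsymbol\beta^\natural$ has $k$ nonzero entries whose magnitudes agree up to a fixed factor. Let $\mathsf{SNR}\ge1$, $\log p\lesssim\ell$, and $n\ge(k\ell^6)^{3\alpha/2}$. Then Step 1 finds the support exactly with probability at least $1-Cn^{-c}$. After rerunning the algorithms on the selected columns, Theorem 1(a,b) holds with $k$ in place of $p$.*

### 3.3. Prior research on the $m=1$ case

Besides their noiseless algorithm, Hsu et al. (2017) give an approximation scheme whose cost is exponential in $p$. The algebraic method of Tsakiris et al. (2020) is also meant for small $p$.

The closest work on non-Gaussian covariates is unlinked regression (Azadkia and Balabdaoui, 2024; Balabdaoui et al., 2025), which matches the marginal law of the responses. With i.i.d. covariates, that law is unchanged when the entries of $\boldsymbol\beta^\natural$ are reordered. It cannot tell which coefficient belongs to which covariate. Algorithm 1 can, because it uses the fact that both files contain the same units.

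## 4. Multiple Observations Model

The first result needs no condition on the stable rank.

**Theorem 2.** *Let $m$, $\mathbf B^\natural$, and $\mathbf\Pi^\natural$ be arbitrary.*

*(a) If $n\ge(p\,\ell^6)^{3\alpha/2}$, then with probability at least $1-Cn^{-c}$,*
$$\|\widehat{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}^2\lesssim\sigma^2(pm+\ell)/N_* .$$

*(b) Fix $\varepsilon\in(0,1]$. There is a constant $K$ such that, if $\sigma>0$, $n\ge p^{3\alpha/2}(m\ell)^K$, and Eq. (2) holds, then*
$$\mathbb P(\widehat{\mathbf\Pi}\ne\mathbf\Pi^\natural)\le8\,\mathrm{err}\big((1+\varepsilon)\sigma\big)+o(1). \tag{3}$$

For typical coefficients the same estimator needs fewer samples.

**Theorem 3.** *Fix $m$, $\sigma_0>0$, and $Q\ge3$. Let $\sigma\le\sigma_0$, and let $\mathbf B^\natural$ have i.i.d. $\mathcal N(0,1/p)$ entries, independent of $(\mathbf X,\mathbf W)$. There is a constant $K$ such that, if*
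$$n\ge p^{\alpha(1/2+1/m)}\,\ell^K,$$
*then $\|\widehat{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}^2\lesssim\sigma^2\ell^{-Q}$ with probability at least $1-Cn^{-c}$, for every $\mathbf\Pi^\natural$. If also $\sigma>0$, Eq. (2) holds, and $Q$ is large enough, then Eq. (3) holds.*

In Theorem 3, Eq. (2) is automatic when $\alpha\ge4$.

### 4.1. Tightness of the bound

**Theorem 4.** *Fix $m$, $\sigma>0$, $\alpha>2$, and $A$. Let the $X_{ij}$ be i.i.d. with mean $0$, variance $1$, and $\mathbb P(|X_{ij}|\ge x)\le Ax^{-\alpha}$. Let $\mathbf B^\natural$ be as in Theorem 3, and let $\mathbf\Pi^\natural$ be uniform and independent. There is a constant $K$ such that, if $p\to\infty$ and*
$$n\le p^{\alpha(1/2+1/m)}/(\log p)^K,$$
*then every estimator has $\mathbb E\|\widehat{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}^2\ge m-o(1)$.*

The zero matrix has risk $m$. Estimation thus passes from impossible to efficiently consistent within a polylogarithmic factor in $n$. A law with all moments satisfies the hypothesis for every $\alpha$, so it admits no polynomial sample size.

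### 4.2. Benefits from multiple observations

In Zhang and Li (2020), more responses lower the required SNR. Here they also lower the sample exponent, from $3\alpha/2$ at $m=1$ to $\alpha$ at $m=2$, and towards $\alpha/2$ as $m$ grows. The reason is that the roughly $p$ extreme responses now occupy a ball of volume $(n^{1/\alpha}/\sqrt p)^m$. The threshold is reached when this volume equals $p$.

Niu et al. (2026) also handle a full shuffle efficiently. Their setting is a Gaussian design with $m=p$ and orthogonal coefficients, whereas $m$ may be constant here.

## 5. Conclusion

Under power-law designs, fully shuffled regression is solvable in polynomial time, even with one response. The permutation is recovered at the oracle noise level. At constant SNR, the coefficients are estimated from a sample size that is optimal up to logarithms.

The results are asymptotic, and we have not optimized the logarithms or the error rate above the threshold. They give no efficient estimator for Gaussian designs. We also do not know whether efficient estimators can use fewer samples when the SNR grows polynomially.

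## A. Notations

Algorithm 1 uses only the unordered responses, and our analysis of Algorithm 2 allows any choice of maximizer. For the upper bounds we may therefore take $\mathbf\Pi^\natural=\mathbf I$. We assume $\log p\lesssim\ell$, as all the upper bounds do.

Let $\mathbf U=\mathbf X\mathbf B^\natural$ have rows $u_i$, so that $y_i=u_i+w_i$. Define

$$v^2=\|\mathbf B^\natural\|_{\mathrm F}^2+m\sigma^2,\qquad a=\Big(\sum_j|b_j|^\alpha\Big)^{1/\alpha}\le v,\qquad N=N(s)=n(a/s)^\alpha .$$

The case $v=0$ is trivial, so assume $v>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $Ce^{-c\ell^2}$. This property survives union bounds over $n^{O(1)}$ events.

Assumption 1 gives $\mathbb P(|X_{ij}|\ge x)\lesssim x^{-\alpha}$. For $x\ge A$ and fixed $\lambda>1$, the interval $[x,\lambda x]$ has probability $\asymp x^{-\alpha}$, and the conditional density on it is at most $C/x$. Facts 1–4 are stated in Appendix E.

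## B. Analysis of Algorithm 1

### B.1. Outline of proof

For given scales $(r,s)$, define three events:

- $\mathcal S$: $\Lambda(s)\le s/(\ell R)$.
- $\mathcal G$: for all $i$, $\ \big|\sum_jX_{ij}b_j\mathbb 1\{|X_{ij}b_j|\le17r\}\big|+|w_i|\le R/2$.
- $\mathcal B$: for each $j$, either $\tilde b_j=0$ and $|b_j|<17s/\tau$, or $|\tilde b_j|\ge8s/\tau$ and $|\tilde b_j-b_j|\le4r/\tau$.

**Proposition 1.** *With probability at least $1-Cn^{-c}$, the following hold for the scales chosen in Step 0.*

*(i) We have $10v\le r\le80v$ and $s\lesssim\ell^3v(N+\ell^2)$, and $\mathcal B$ occurs.*

*(ii) If $N\vee N_*\ge p\ell^3$, then $\|\widehat{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}^2\lesssim\sigma^2(pm+\ell)/(N\vee N_*)$.*

Lemma 3 shows that the scan is sound. Lemma 4 shows that all links are correct and that selecting them does not bias the noise. Lemma 5 shows that there are enough links when $N$ is large. When $N$ is small, the signal is so weak that the scan alone is accurate.

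### B.2. Proof of Proposition 1

**Step I: fixing the scales.** Fix $q\in(2,\alpha\wedge4)$. Fact 1, applied to each coordinate, and Minkowski's inequality give $\mathbb E|y_i|^q\lesssim v^q$. By Fact 1 again,
$$\mathbb E\big|\|\mathbf Y\|_{\mathrm F}^2/n-v^2\big|^{q/2}\lesssim n^{1-q/2}v^q .$$
So $\|\mathbf Y\|_{\mathrm F}/\sqrt n\in[v/2,2v]$ with probability $1-Cn^{-c}$, and then $r\in[10v,80v]$.

Since $\Lambda\le n$, the pair $(r,s)$ then belongs to a deterministic set of $O(\ell)$ pairs. We apply Lemmas 1–5 to each pair in this set and take a union bound. The chosen pair satisfies $\mathcal S$ by construction, so $\mathcal G$ and $\mathcal B$ occur.

By Eq. (6) and Chernoff's bound, w.o.p. at most $C(N+\ell^2)$ responses have norm at least $s/2$. By the minimality of $s$, either $s=\ell R$ or $s/(2\ell R)<\Lambda(s/2)\lesssim N+\ell^2$. This proves (i).

**Step II: the regression branch.** Assume $N\vee N_*\ge p\ell^3$, and put $\lambda=\lambda_{\min}(\mathbf X_I^\top\mathbf X_I)$. If $N\ge N_*$, Lemma 5 gives $\lambda\gtrsim N$. Hence $\lambda\ge N_*$ implies $\lambda\gtrsim N\vee N_*$, and Lemma 4 gives (ii).

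**Step III: the scan branch.** Let $\lambda<N_*$. The same use of Lemma 5 shows $N\lesssim N_*$. Hence $p\le N_*$ and $s\lesssim\ell^3vN_*$. By Hölder's inequality,

$$\|\mathbf B^\natural\|_{\mathrm F}^2\le p^{1-2/\alpha}a^2=p^{1-2/\alpha}s^2(N/n)^{2/\alpha}\lesssim\ell^6v^2N_*^3\,n^{-2/\alpha}=v^2/\ell^3. \tag{4}$$

Thus $v^2\le2m\sigma^2$. On $\mathcal B$,
$$\|\widetilde{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}^2\lesssim\frac{ps^2}{\tau^2}\lesssim\frac{pv^2\ell^{4/\alpha-3}}{N_*}\lesssim\frac{pm\sigma^2}{N\vee N_*}. \qquad\blacksquare$$

### B.3. Supporting lemmas

Here $r\in[10v,80v]$ and $s\ge\ell R$ are deterministic, and Steps 1 and 2 are run with these values.

**Lemma 1.** *For all $\lambda\ge v$ and $\theta,t>0$,*

$$\mathbb P\Big(\Big|\sum_jX_{ij}b_j\mathbb 1\{|X_{ij}b_j|\le\lambda\}\Big|+|w_i|\ge\theta\lambda\Big)\le Ce^{-c\theta}, \tag{5}$$

$$\mathbb P(|y_i|\ge t)\le C(a/t)^\alpha+Ce^{-ct/v}. \tag{6}$$

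*In particular $\mathcal G$ holds w.o.p. Only the design hypotheses of Theorem 4 are needed.*

**Proof.** Since $\mathbb EX_{ij}=0$, the mean of the truncated sum has norm at most $\sum_j|b_j|^2/\lambda\le\lambda$. Its centered terms are bounded by $2\lambda$ and have total variance at most $\lambda^2$. Fact 2 and Gaussian concentration for $|w_i|$ give Eq. (5).

For Eq. (6), take $\lambda=v$. Outside an event of probability $Ce^{-ct/v}$, the inequality $|y_i|\ge t$ forces the terms of norm above $v$ to have total norm at least $t/2$. Since $\sum_k1/(4k^2)<1/2$, there is then a $k$ for which at least $k$ of these terms have norm at least $t/(4k^2)$.

Let $\mu_k$ be the expected number of such terms. Chebyshev's inequality gives $\mu_k\le1$, and the tail bound gives $\mu_k\lesssim(k^2a/t)^\alpha$. By independence, the remaining probability is at most
$$\sum_k\mu_k^k/k!\le\sum_k\mu_k/k!\lesssim(a/t)^\alpha. \qquad\blacksquare$$

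The next lemma decouples rows by a three-coloring, a device from Pananjady et al. (2018) that Zhang and Li (2020) also use.

**Lemma 2.** *Let the rows $(x_i,w_i)$ be independent with arbitrary laws, and fix $J\subseteq[n]$. For $i\in J$, let $P_i$ be a function of row $i$ that lies on a fixed segment $S_i$, with density at most $C/s$ with respect to length. Call $i$ hit if $|P_i-y_l|\le5R$ for some $l\ne i$. Then the following two events occur together with probability at most $e^{-|J|}$:*

1. *each $S_i$ has at most $s/(\ell R)$ responses within distance $5R$;*
2. *at least $|J|/3$ indices are hit.*

**Proof.** For each hit index $i$, choose a witness $\phi(i)\ne i$. Every subgraph of the graph with edges $\{i,\phi(i)\}$ has no more edges than vertices, so the graph is 3-colorable. Under event 2 there is therefore a set $T\subseteq J$, with $|T|\ge|J|/9$, all of whose members are hit by responses outside $T$.

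Fix $T$ and condition on the other rows. If their responses already violate event 1, there is nothing to bound. Otherwise, the part of $S_i$ within $5R$ of them has length at most $10R\cdot s/(\ell R)$. The points $P_i$, $i\in T$, land in these parts independently, each with probability at most $C/\ell$. Summing over $T$ gives $2^{|J|}(C/\ell)^{|J|/9}\le e^{-|J|}$. $\blacksquare$

**Lemma 3.** *W.o.p., $\mathcal S$ implies $\mathcal B$.*

**Proof.** W.o.p. $|\mathcal A_j|\asymp\ell^2$ for all $j$. Call $i\in\mathcal A_j$ *good* if $|y_i-X_{ij}b_j|\le r$. This residual is independent of $X_{ij}$ and has second moment at most $v^2\le r^2/100$. So w.o.p. at least $9/10$ of each $\mathcal A_j$ is good.

*Large coefficients are found.* Let $|b_j|\ge17s/\tau$, and let $i_0$ be a good anchor. Then $|y_{i_0}|\ge16s$, and the candidate $\zeta=y_{i_0}/X_{i_0j}$ is within $r/\tau$ of $b_j$. Every good anchor has $|X_{ij}\zeta-y_i|\le3r$, so $\zeta$ is accepted.

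*Accepted candidates are accurate.* Fix $j,i_0,k$. Condition on $\mathcal A_j$ and on rows $i_0$ and $k$, and suppose that $\zeta=y_k/X_{i_0j}$ is a candidate. Then $\tau|\zeta|\ge8s$. Apply Lemma 2 with
$$J=\mathcal A_j\setminus\{i_0,k\},\qquad P_i=X_{ij}\zeta,\qquad S_i=[\tau,2\tau]\,\zeta .$$
A response within $5R$ of $S_i$ has norm at least $s$ and is within $5R$ of $\mathrm{span}(y_k)$. So $\mathcal S$ implies event 1.

Take a union bound over $j,i_0,k$. W.o.p., on $\mathcal S$, every candidate has at most $|\mathcal A_j|/3+2$ anchors $i$ for which $X_{ij}\zeta$ is within $3r$ of another row's response. Since $3/4>1/3+1/10$, an accepted $\zeta$ has a good anchor with $|X_{ij}\zeta-y_i|\le3r$. Therefore $|\zeta-b_j|\le4r/\tau$. $\blacksquare$

**Lemma 4.** *On $\mathcal G\cap\mathcal B$, every eligible row has $|y_i-z_i|\le R$, so every link is correct. Outside a further event of probability $1/n$, the least squares fit to the links has squared error at most $C\sigma^2(pm+\ell)/\lambda_{\min}(\mathbf X_I^\top\mathbf X_I)$.*

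**Proof.** Let row $i$ be eligible through column $j$. On $\mathcal B$ we have $|b_{j'}|\le17(|\tilde b_{j'}|+s/\tau)$, so $|X_{ij'}b_{j'}|\le17r$ for $j'\ne j$. Also $X_{ij}\le4s/|\tilde b_j|\le\tau/2$. Hence $|X_{ij}b_j-z_i|\le2r$ and $|X_{ij}b_j|>17r$. Thus $u_i-X_{ij}b_j$ is exactly the truncated sum in $\mathcal G$, and

$$|u_i-z_i|+|w_i|\le2r+R/2\le R. \tag{7}$$

This proves the first claim.

For the second claim we construct a set $I^\circ$ without looking at its own noise. Let $\mathcal V=\{i:|u_i|\ge6s\}$.

- Reveal $\mathbf X$ and the noise in $\mathcal V$. Run Step 1 using only the responses in $\mathcal V$. Let $E^\circ$ be the set of rows outside $\mathcal V$ that are eligible for this output.
- Reveal the remaining noise outside $E^\circ$. Let $I^\circ$ consist of the $i\in E^\circ$ whose prediction is farther than $2R$ from all other predictions in $E^\circ$, and farther than $R$ from all $y_l$ with $l\notin E^\circ$.

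Given what has been revealed, $\mathbf W_{I^\circ}$ still has i.i.d. Gaussian entries. So, when $\mathbf X_{I^\circ}$ has full column rank,
$$\|\mathbf X_{I^\circ}^\dagger\mathbf W_{I^\circ}\|_{\mathrm F}^2\le\sigma^2Z/\lambda_{\min}(\mathbf X_{I^\circ}^\top\mathbf X_{I^\circ}),\qquad Z\sim\chi^2_{pm},$$
and $Z\lesssim pm+\ell$ with probability $1-1/n$.

It remains to check that $I^\circ=I$ on $\mathcal G\cap\mathcal B$. Responses outside $\mathcal V$ have norm below $7s$. They neither generate nor support a candidate, so the two scans agree. By Eq. (7), eligible rows lie outside $\mathcal V$, so $E^\circ$ is the set of all eligible rows.

Finally, suppose $z_i$ is farther than $2R$ from all other predictions. By Eq. (7), the ball of radius $R$ around $z_i$ contains $y_i$ and no other eligible row's response. The two linking rules therefore coincide. $\blacksquare$

**Lemma 5.** *If $N\ge p\ell^3$, then w.o.p. $\mathcal S$ implies $\lambda_{\min}(\mathbf X_I^\top\mathbf X_I)\gtrsim N$.*

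**Proof.** Let $H=\{j:|b_j|\ge17s/\tau\}$. The columns outside $H$ contribute at most $17^\alpha p\ell^2\le N/2$ to $N=\sum_jn(|b_j|/s)^\alpha$. Say that row $i$ has *type* $j\in H$ if
$$2.5s\le X_{ij}|b_j|\le3.5s,\qquad|X_{ij'}|\,(|b_{j'}|+s/\tau)\le r/2\ \text{ for all }j'\ne j .$$
A row has at most one type. Let $J$ be the set of rows that have a type.

*Phase I: $J$ is large.* The first condition has probability $\asymp(|b_j|/s)^\alpha$. The second is independent of it and fails with probability at most
$$16v^2/r^2+Cp\,(s/(r\tau))^\alpha\le0.16+Cp\ell^2/N\le1/2 .$$
Hence $|J|\gtrsim N$ w.o.p.

*Phase II: most of $J$ is linked.* A row of type $j$ has $X_{ij}\le\tau/4$, so $P_i=X_{ij}b_j$ is within $r$ of $X_{ij}\tilde b_j$ on $\mathcal B$. Also $|\tilde b_{j'}|+s/\tau\le2(|b_{j'}|+s/\tau)$ on $\mathcal B$. So the row is eligible.

Condition on $J$ and the types, and apply Lemma 2 with $S_i=[2.5s,3.5s]\,b_j/|b_j|$. On $\mathcal B$, this segment is within $r$ of $\mathrm{span}(\tilde b_j)$, which is the span of a response. So $\mathcal S\cap\mathcal B$ implies event 1.

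By Lemma 4, an unlinked row of $J$ has another row's response within $3R+r$ of $P_i$, so it is hit. Thus w.o.p., on $\mathcal S$, at least $2|J|/3$ rows of $J$ are linked.

*Phase III: $J$ is well spread.* We use the small-ball method of Koltchinskii and Mendelson (2015). Given its type, a row has independent coordinates with densities at most $2A$. By Fact 3, each slab $\{x:|\langle x,\mathbf e\rangle|\le1/(40A)\}$ with $|\mathbf e|=1$ has probability at most $1/6$.

Given $J$ alone, the rows in $J$ are i.i.d. from a mixture of these laws. Slabs have VC dimension $O(p)$, and $|J|\gtrsim p\ell^3$. By Fact 4, w.o.p. no such slab contains more than $|J|/3$ of these rows. Every unit vector $\mathbf e$ therefore has $|\mathbf X_I\mathbf e|^2\ge(|J|/3)(40A)^{-2}$. $\blacksquare$

## C. Analysis of Algorithm 2

**Proposition 2.** *Assume Eq. (2) and $\sigma>0$. Fix $\varepsilon\in(0,1]$, and put $\kappa=3\sqrt m\,\ell$. There is a constant $K_0$ such that Eq. (3) holds whenever $n\ge\kappa^{K_0}$ and $\|\widehat{\mathbf B}-\mathbf B^\natural\|_{\mathrm F}\le\sigma\kappa^{-K_0}$ with probability $1-o(1)$.*

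**Proof. Step I: the design and the noise.** Choose $q\in(2,\alpha)$ with $\gamma<1-2/q$. We have $\mathbb E|x_i|^q\lesssim p^{q/2}$, and Fact 1 gives $\mathbb E|\langle x_i,\mathbf e\rangle|^q\lesssim1$ for unit vectors $\mathbf e$. For a small $c>0$, with probability $1-o(1)$,
$$\max_i|x_i|^2\le n^{1-c},\qquad\|\mathbf X^\top\mathbf X/n-\mathbf I\|_{\mathrm{OP}}\le n^{-c}.$$
The first bound is Markov's inequality. The second, after decreasing $c$, is Fact 2 applied to the rows truncated as in the first. By Hölder's inequality, the truncation changes the second moment matrix by at most $n^{-c}$.

All leverage scores are then at most $2n^{-c}$. Put $\mathbf F=\mathbf X\mathbf X^\dagger\mathbf W$. After decreasing $c$ again, Gaussian tail bounds give, with probability $1-o(1)$,
$$\max_i|w_i|\le\sigma\kappa/3,\qquad\max_i|\mathbf F_{i,:}|\le\sigma\kappa n^{-c},\qquad\|\mathbf X^\dagger\mathbf W\|_{\mathrm F}\le2\sigma\kappa n^{-c}.$$

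Define $\eta$ by $\eta^{1-2/q}=\kappa^{-3}$, and let $L=\eta^{-2/q}$. For large $K_0$ we have $\eta\ge n^{-c}$. Apply Fact 4 to slabs and integrate over their levels. With probability $1-o(1)$, uniformly over unit vectors $\mathbf e$,
$$\frac1n\sum_i\big(\langle x_i,\mathbf e\rangle^2\wedge L\big)\ge1-CL^{1-q/2}-Ln^{-c}\ge1-C\kappa^{-3}.$$
Subtracting this from $|\mathbf X\mathbf e|^2/n$ gives $\sum_i(\langle x_i,\mathbf e\rangle^2-L)_+\lesssim n\kappa^{-3}$. Since $\eta L=\kappa^{-3}$,

$$\|\mathbf X_M\|_{\mathrm{OP}}^2\lesssim n\kappa^{-3}\quad\text{for every }M\subseteq[n]\text{ with }|M|\le\eta n. \tag{8}$$

**Step II: consequences of oracle success.** Write $\delta=\mathrm{err}((1+\varepsilon)\sigma)$. With probability at least $1-\delta$, we have $\langle\mathbf U+(1+\varepsilon)\mathbf W,\mathbf U-\mathbf\Pi\mathbf U\rangle\ge0$ for all $\mathbf\Pi$. Since $\langle\mathbf U,\mathbf U-\mathbf\Pi\mathbf U\rangle=\frac12\|\mathbf U-\mathbf\Pi\mathbf U\|_{\mathrm F}^2$, this implies

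$$\langle\mathbf Y,\mathbf U-\mathbf\Pi\mathbf U\rangle\ge\tfrac\varepsilon4\|\mathbf U-\mathbf\Pi\mathbf U\|_{\mathrm F}^2\quad\text{for all }\mathbf\Pi. \tag{9}$$

Given $\mathbf X$, if $|u_i-u_k|<\sigma$ for some $i\ne k$, the transposition of $i$ and $k$ ties or beats the truth with probability at least $\mathbb P(\mathcal N(0,1)>1)>1/7$. So with probability at least $1-7\delta$, all pairs have $|u_i-u_k|\ge\sigma$. With the bound on $|w_i|$, this gives $|y_i-y_k|\le\kappa|u_i-u_k|$.

**Step III: contraction.** Work on all the above events. Put $\boldsymbol\Delta_t=\mathbf B^{(t)}-\mathbf X^\dagger\mathbf Y$. For large $K_0$, the bound $\|\boldsymbol\Delta_t\|_{\mathrm F}\le\sigma\sqrt\eta/\kappa^2$ holds at $t=0$. Suppose it holds at $t$.

Let $\mathbf\Pi=\mathbf\Pi^{(t+1)}$ move the set of rows $M$, and put $D=\|\mathbf U-\mathbf\Pi\mathbf U\|_{\mathrm F}$. Step II gives $\sigma\sqrt{|M|}\le D$ and $\|\mathbf\Pi^\top\mathbf Y-\mathbf Y\|_{\mathrm F}\le\kappa D$. Since $\mathbf X\mathbf B^{(t)}=\mathbf U+\mathbf F+\mathbf X\boldsymbol\Delta_t$, the optimality of $\mathbf\Pi$ and Eq. (9) give
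$$\tfrac\varepsilon4D^2\le\langle\mathbf\Pi^\top\mathbf Y-\mathbf Y,\ \mathbf F+\mathbf X\boldsymbol\Delta_t\rangle\le\kappa D\big(\kappa n^{-c}D+\|\mathbf X_M\|_{\mathrm{OP}}\|\boldsymbol\Delta_t\|_{\mathrm F}\big).$$
As $\kappa^2n^{-c}\to0$, it follows that

$$D\lesssim\kappa\,\|\mathbf X_M\|_{\mathrm{OP}}\|\boldsymbol\Delta_t\|_{\mathrm F}. \tag{10}$$

The crude bound $\|\mathbf X_M\|_{\mathrm{OP}}^2\le2n$ now yields $|M|\le\eta n$, so Eq. (8) applies. Therefore
$$\|\boldsymbol\Delta_{t+1}\|_{\mathrm F}=\|\mathbf X^\dagger(\mathbf\Pi^\top\mathbf Y-\mathbf Y)\|_{\mathrm F}\le\frac2n\|\mathbf X_M\|_{\mathrm{OP}}\,\kappa D\le\frac C\kappa\|\boldsymbol\Delta_t\|_{\mathrm F}\le\frac13\|\boldsymbol\Delta_t\|_{\mathrm F}.$$
At $t=\lceil\ell\rceil$ we have $\|\boldsymbol\Delta_t\|_{\mathrm F}\le\sigma/(n\kappa^2)$. Then Eq. (10) gives $D<\sigma$, so $M$ is empty. $\blacksquare$

## D. Appendix for Sections 3 and 4

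### D.1. Proofs of Theorem 2, Theorem 1, and Corollary 1

**Theorem 2.** The hypothesis of (a) says that $N_*\ge p\ell^3$, so Proposition 1 applies. For (b) and large $K$, part (a) supplies the hypotheses of Proposition 2. $\blacksquare$

**Theorem 1.** Part (a) is Theorem 2(a) with $m=1$.

For (b), the oracle succeeds if the $y_i$ and the $u_i$ have the same order. By Fact 3, $u_i$ has density at most $\sqrt2A/|\boldsymbol\beta^\natural|$. Hence $\mathbb P(|u_i-u_k|\le2|w_i-w_k|)\lesssim\mathsf{SNR}^{-1/2}$. A union bound gives $\mathrm{err}(2\sigma)\lesssim n^2\mathsf{SNR}^{-1/2}\to0$, and Theorem 2(b) applies. If $\sigma=0$, part (a) gives $\widehat{\boldsymbol\beta}=\boldsymbol\beta^\natural$, and every iterate is exact.

For (c), we may assume $\boldsymbol\beta^\natural\ne\mathbf 0$. With high probability at least $n/2$ of the $u_i$ lie in $[-2|\boldsymbol\beta^\natural|,2|\boldsymbol\beta^\natural|]$. Split this interval into $O(n^2)$ cells shorter than $\sigma$. By the birthday bound, two of the points share a cell with probability bounded below. The oracle then fails with conditional probability at least $1/7$, as in Step II of Appendix C. $\blacksquare$

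**Corollary 1.** Work on the event of Proposition 1(i), and note that $N_*\ge k\ell^3$. If $N\le N_*$, then Eq. (4) holds with $k$ in place of $p$, which contradicts $\mathsf{SNR}\ge1$. So $N\ge k\ell^3$. Each nonzero entry then has $(\tau|b_j|/s)^\alpha\asymp N/(k\ell^2)\ge\ell$, and $\mathcal B$ forces $\tilde b_j\ne0$. Conversely, $\tilde b_j\ne0$ implies $|b_j|\ge(8s-4r)/\tau>0$. The rerun thus coincides with a run on the true, deterministic support. $\blacksquare$

### D.2. Proof of Theorem 3

If $p<n^{1/(3\alpha)}$, Theorem 2(a) already gives the error bound. So assume $p\ge n^{1/(3\alpha)}$.

**Step I: the coefficients.** A *tube* of radius $\rho$ is the $\rho$-neighborhood of an affine line in $\mathbb R^m$. W.o.p. the coefficients have the following properties:

- $\|\mathbf B^\natural\|_{\mathrm F}\asymp v\asymp1$, and hence $a^\alpha\gtrsim p^{1-\alpha/2}$;
- $\max_j|b_j|\le\ell/\sqrt p$;
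- every tube of radius $\rho$ contains at most $C(p(\rho\sqrt p)^{m-1}+\ell^2)$ of the $b_j$.

The last property is Fact 4. Indeed, tubes are sublevel sets of quadratics, so they have bounded VC dimension, and a tube has $\mathcal N(0,\mathbf I/p)$ measure at most $C(\rho\sqrt p)^{m-1}$.

Fix such a $\mathbf B^\natural$, and fix one of the at most four possible values of $r\in[10v,80v]$. Then $R\asymp\ell^2$. Let $s_1$ be the largest of $\ell R,2\ell R,\dots$ with $N(s_1)\ge p\ell^Q$. For any prescribed $K_1$, a large $K$ ensures that $s_1$ exists and that
$$N(s_1)\le2^\alpha p\ell^Q,\qquad s_1\ge\tfrac a2\big(n/(p\ell^Q)\big)^{1/\alpha}\ge p^{1/m}\ell^{K_1}.$$

**Step II: responses in a tube.** Fix a tube $T$ of radius $6R$, and let $T^+$ be the tube of radius $7R$ with the same axis. Apply Eq. (5) with $\lambda=s_1/\ell^2$. Outside an event of probability $Ce^{-c\ell^2}$, the inequality $|y_i|\ge s_1$ forces $|X_{ij}|\ge x_0:=s_1\sqrt p/\ell^3$ for some $j$.

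Given $j$, put $\xi=X_{ij}$ and $y'=y_i-\xi b_j+\xi'b_j$, where $\xi'$ is an independent copy of $\xi$. Since $|\xi'b_j|\le R$ with probability at least $1/2$,
$$\mathbb P(|X_{ij}|\ge x_0,\ y_i\in T)\le2\,\mathbb P(|\xi|\ge x_0,\ \xi b_j+y'\in T^+).$$
The variables $\xi$ and $y'$ are independent, and their joint law does not depend on $j$. For fixed values of them, the event on the right places $b_j$ in a tube of radius at most $7R/x_0$. Moreover, $nx_0^{-\alpha}\lesssim\ell^{3\alpha}N(s_1)/p\lesssim\ell^{3\alpha+Q}$. Summing over $j$ gives
$$n\,\mathbb P(|y_i|\ge s_1,\ y_i\in T)\lesssim\ell^{3\alpha+Q}\big(p(\ell^5/s_1)^{m-1}+\ell^2\big)\le\ell^{K_2}(ps_1^{1-m}+1),$$
where $K_2\ge2$ does not depend on $K_1$.

**Step III: conclusion.** Condition on $y_k$, take the tube around $\mathrm{span}(y_k)$, and apply Chernoff's bound to the other rows. A union bound over $k$ gives, w.o.p.,
$$\Lambda(s_1)\lesssim\ell^{K_2}(ps_1^{1-m}+1)\lesssim s_1\ell^{K_2-K_1}.$$
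For $K_1=K_2+4$ this is at most $s_1/(\ell R)$. So Step 0 chooses $s\le s_1$, and $N\ge p\ell^Q$. Proposition 1 gives the error bound. In both ranges of $p$, Proposition 2 then gives Eq. (3). $\blacksquare$

### D.3. Proof of Theorem 4

The idea is that a shuffled noisy sample carries only $O(\log n)$ nats for each unit cell that it occupies. Put $L=\lceil\log p\rceil$ and $S=(p/L^5)^{1/m}$. We write $\mathsf I$ for mutual information.

**Step I: reduction to an information bound.** Split $[p]$ into blocks of sizes between $L$ and $2L$. Generate $\mathbf B^\natural$ from a matrix $\mathbf B_0$ with the same Gaussian law, by applying an independent uniform cyclic shift $\omega_t$ to the rows in each block $t$. Reveal $\mathbf B_0$ to the estimator.

The matrix $\overline{\mathbf B}=\mathbb E[\mathbf B^\natural\mid\mathbf B_0]$ consists of block averages, so $\mathbb E\|\overline{\mathbf B}\|_{\mathrm F}^2\le m/L$. With probability $1-o(1)$, all rows of $\mathbf B_0$ have norm at most $L/\sqrt p$. Condition on such a $\mathbf B_0$ from now on. The Bayes risk equals

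$$\|\mathbf B_0\|_{\mathrm F}^2-\|\overline{\mathbf B}\|_{\mathrm F}^2-\mathbb E\big\|\mathbb E[\mathbf B^\natural\mid\mathbf X,\mathbf Y]-\overline{\mathbf B}\big\|_{\mathrm F}^2. \tag{11}$$

Each block has squared norm at most $2L^3/p$. By Pinsker's inequality for the posterior of each $\omega_t$, the last term of Eq. (11) is at most $(4L^3/p)\sum_t\mathsf I(\omega_t;\mathbf X,\mathbf Y)$. The shifts are independent of each other and of $\mathbf X$, so
$$\sum_t\mathsf I(\omega_t;\mathbf X,\mathbf Y)\le\mathsf I(\omega;\mathbf Y\mid\mathbf X)\le\mathsf I(\omega,\mathbf X;\mathbf Y)=\mathsf I(\mathbf U;\mathbf Y).$$
It suffices to prove $\mathsf I(\mathbf U;\mathbf Y)\lesssim p/L^4$. Averaging Eq. (11) over the admissible $\mathbf B_0$ then gives $m-o(1)$.

**Step II: information in a shuffled sample.** Given $\omega$, the rows $u_i$ are i.i.d. Their law does not depend on $\omega$, because the entries of $\mathbf X$ are i.i.d. So the $u_i$ are also i.i.d. unconditionally.

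Let $\varphi$ be the noise density, with maximum $\varphi_0$. Let $\psi$ be the density of $y_i'=u_i+w_i$, and let $\mathbf Y^{(k)}$ be a uniform shuffle of $y_1',\dots,y_k'$. The chain rule and data processing give
$$\mathsf I(\mathbf U;\mathbf Y)=\sum_{k=1}^n\mathsf I(u_k;\mathbf Y\mid u_{k+1},\dots,u_n)\le\sum_{k=1}^n\mathsf I(u_k;\mathbf Y^{(k)}).$$

Given $u_k$, the law of $\mathbf Y^{(k)}$ has density $k^{-1}\sum_{l\le k}\varphi(y_l'-u_k)/\psi(y_l')$ with respect to its marginal law. This ratio is familiar from contrastive information bounds (Poole et al., 2019). Each ratio in the sum with $l<k$ has mean $1$ given $(u_k,y_k')$. Jensen's inequality therefore yields

$$\mathsf I(\mathbf U;\mathbf Y)\le\sum_{k=1}^n\int\psi(y)\log\Big(1+\frac{\varphi_0}{k\,\psi(y)}\Big)\,dy. \tag{12}$$

**Step III: bounding the integral.** The integrand is at most $\varphi_0/k$. Since $\log n\lesssim L$, the ball $|y|\le S$ contributes at most $CS^mL$.

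We have $a^\alpha\le L^\alpha p^{1-\alpha/2}$ and $v\lesssim L$. For large $K$, Eq. (6) and the bound on $n$ give
$$n\,\mathbb P(|y_1'|\ge t)\le S^m(S/t)^\alpha\quad\text{for all }t\ge S .$$

For $\nu\ge0$, let the shell $2^\nu S<|y|\le2^{\nu+1}S$ have $\psi$-mass $q_\nu$ and volume $V_\nu\lesssim2^{\nu m}S^m$. Use $\log(1+x)\le x^\theta/\theta$ with $\theta=1/(m+2)$, and then Hölder's inequality. The shell contributes to Eq. (12) at most
$$C(nq_\nu)^{1-\theta}V_\nu^\theta\lesssim S^m\,2^{-\nu(\alpha(1-\theta)-m\theta)}\le S^m2^{-\nu}.$$
Summing over $\nu$ gives $\mathsf I(\mathbf U;\mathbf Y)\lesssim S^mL=p/L^4$. $\blacksquare$

## E. Useful Facts

**Fact 1 (moments).** *Let $\xi_j$ be independent centered real variables. For $q\ge2$, $\|\sum_j\xi_j\|_{L^q}^2\le C_q\sum_j\|\xi_j\|_{L^q}^2$ (Marcinkiewicz–Zygmund). For $1\le t\le2$, $\mathbb E|\sum_j\xi_j|^t\le2\sum_j\mathbb E|\xi_j|^t$ (von Bahr and Esseen, 1965).*

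**Fact 2 (Bernstein; Pinelis, 1994; Tropp, 2015).** *Let $\xi_j$ be independent centered vectors with $|\xi_j|\le M$ and $\sum_j\mathbb E|\xi_j|^2\le V$. Then*
$$\mathbb P\Big(\Big|\sum_j\xi_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2V+2Mt/3}\Big).$$
*For symmetric $p\times p$ matrices the same bound holds in operator norm, with $V=\|\sum_j\mathbb E\xi_j^2\|_{\mathrm{OP}}$ and prefactor $2p$.*

**Fact 3 (Rudelson and Vershynin, 2015).** *If $x$ has independent coordinates with densities at most $M$, and $|\mathbf e|=1$, then $\langle x,\mathbf e\rangle$ has density at most $\sqrt2M$.*

**Fact 4 (Vapnik–Chervonenkis; see Boucheron et al., 2005).** *Let $P_k$ be the empirical law of $k$ i.i.d. points from $P$, and consider a class of sets with VC dimension $d\ge1$. Put $\epsilon=(d\log(2k)+\log(1/\delta))/k$. With probability at least $1-\delta$, every set $T$ in the class satisfies $|P_k(T)-P(T)|\le C\sqrt\epsilon$ and $P_k(T)\le2P(T)+C\epsilon$.*
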